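# Class Averaging in Cryo-EM with Any Number of Outliers of Bounded Projection: Second-Order Influence and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Huang and Tagare proved, under a numerically checked condition, that the influence of an outlier on their class average tends to zero when its correlation with the signal tends to zero and its component along the signal stays finite. We remove the condition, and then obtain a finite-sample result with a new weighted average. The noise is white and Gaussian with known level, and the signal amplitude lies in a fixed known range. The outliers need only have a known bound on their component along the signal. They may be adversarial and arbitrarily numerous. With $p$ pixels, $n\ge Cp$ inliers and a template of fixed positive correlation with the signal, all outliers together move our estimate by $O((p/n)\log^2(n/p))$ with high probability. The sampling error, in comparison, is of order $\sqrt{p/n}$. The estimate is computed in polynomial time. The template can be found from the data, in polynomial time if the signal is strong enough for the inlier fraction. When $p/n\to0$ and the amplitude distribution is known, we find the minimax risk for the signal direction, with its exact constant, at every outlier fraction in $(0,1)$.**

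## I. INTRODUCTION

In cryogenic electron microscopy (cryo-EM), the structure of a particle is reconstructed from class averages, each formed from noisy images aligned to one view. A class also collects contaminants, fragments and images of other views. These outliers distort the average. Remedies include heavy-tailed likelihoods [3] and robust clustering [4].

Huang and Tagare [1], [2] weight each image by its correlation with the current average and study the result through its influence function [5]. The main result of [1] is its Proposition 2. If a certain ratio of integrals is below one, the influence of an outlier with a finite component along the signal vanishes in the limit of zero correlation. This concerns an infinitesimal amount of contamination in an infinite sample.

General robust estimators have finite-sample guarantees, but these retain a first-order contamination term. For a Gaussian mean in dimension $p$, with $N$ samples of which a small fraction $\epsilon$ is arbitrary, the minimax error is of order $\sqrt{p/N}+\epsilon$ [6]. Error $O(\epsilon)$ is attainable efficiently [7]. When outliers are the majority, one can only return a list of candidates [8], [9]. If the outliers are shifted Gaussians, consistency is possible, but at a logarithmic rate for fixed $\epsilon$ [10], [11]. Efron's zero assumption [12] is closer to our setting. It declares a chosen interval of the line to be free of outliers.

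We keep the first property of outliers used in [1], a bounded component along the signal, and drop the requirement of low correlation. The outliers then lie in a slab whose normal is the unknown signal direction. With the signal amplitude in a fixed range, we prove the following.

1. The estimator of [1] satisfies the conclusion of its main result without the integral condition. Its influence function is nevertheless nonzero on almost all of the slab (Proposition 1).
2. A new estimator has influence zero on the whole slab. With at least $Cp$ inliers and a positively correlated template, the joint effect of any number of outliers in the slab is of second order. A small fraction of outliers outside the slab is also tolerated. This is our main result (Proposition 2).
3. The template can be computed from the data, even when outliers are the majority (Proposition 3).
4. With weights tuned to the amplitude distribution, the new estimator attains the exact minimax constant for the direction as $p/N\to0$ (Proposition 4).

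For strong signals and an accurate template, Proposition 5 also covers classes with far fewer inliers than pixels. We know of no earlier second-order bound or exact risk for this class of outliers. The gain over the rates of [6]–[9] relies on the slab assumption.

Several tools are borrowed. Choosing weights under a spectral constraint comes from [13], and our program is a variant of the packing program of [14]. The correction based on Stein's identity is the one used in FastICA [15] and in non-Gaussian component analysis [16]. Here it removes the bias of selection by a template, which is analyzed in [17]. Selection by pairwise tests follows Le Cam and Birgé [18].

Section II gives the model, the estimator and the analysis of influence. Section III treats initialization, optimality and strong signals, and Section IV concludes. The proofs are in the appendix.

## II. METHOD

### A. Image Model

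We scale the images so that the known noise level is one. As in [1], an inlier is $s\theta+g$, where $\theta\in\mathbb R^p$ is the signal, $p\ge2$, $s$ is a random contrast, and $g\sim N(0,I)$ is independent of $s$. With $u=\theta/\|\theta\|$ and the amplitude $A=s\|\theta\|$,

$$x=Au+g,\qquad 0<\lambda_-\le A\le\lambda_+ . \tag{1}$$

The bounds $\lambda_\pm$ are known. The distribution of $A$, which is uniform in [1], is otherwise arbitrary. We write $F_u$ for the law of $x$, $\mathbb E$ for expectation under (1), $Z=x^\top u$, and $\Pi_v=I-vv^\top$ for a unit vector $v$. If $\varphi_p$ is the standard normal density, then $F_u$ has density

$$f_u(x)=\varphi_p(x)\Lambda(x^\top u),\qquad \Lambda(z)=\mathbb E\,e^{Az-A^2/2}. \tag{2}$$

The function $m=\Lambda'/\Lambda$ satisfies $m(Z)=\mathbb E[A\mid Z]$ and takes values in $[\lambda_-,\lambda_+]$. In particular, $\Lambda$ is strictly increasing.

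We observe $N$ unlabeled images, of which $n$ are independent inliers. The others may be chosen with knowledge of $u$ and of the inliers. All but at most $\eta n$ of these outliers lie in the slab

$$\mathcal S_u=\{x:|x^\top u|\le\tau\}, \tag{3}$$

where $\tau>0$ is known. There is no bound on the number or the norm of the outliers in the slab. The slab may also contain most of the inliers. The allowance $\eta$ covers, for example, pure noise images whose component along $u$ happens to exceed $\tau$.

For a confidence parameter $\ell\ge1$, put

$$r=\sqrt{(p+\ell)/n},\qquad L(y)=y\,(1+\log^+(1/y)),\qquad L(0)=0 .$$

The function $L$ is increasing and subadditive.

### B. Proposed Estimator

The estimator of [1] is a fixed point of $T\mapsto\sum x_iw(x_i,T)/\sum w(x_i,T)$, where

$$w(x,T)=\frac{|x^\top v|}{\|x\|}\,e^{-\beta\|\Pi_vx\|^2},\qquad v=T/\|T\| . \tag{4}$$

The exponential factor penalizes each orthogonal residual separately. We constrain the residuals jointly instead.

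A *profile* with threshold $t>\tau$ is a nonzero, smooth, compactly supported function $h:\mathbb R\to[0,1]$ that vanishes on $(-t,t)$. One *step* takes a unit vector $v$, a profile and a level $K$. Let $z_i=x_i^\top v$ and $S=\{i:|z_i|\ge t\}$. The step solves the semidefinite program

$$\max\sum_{i\in S}c_i\quad\text{subject to}\quad 0\le c_i\le1,\qquad \sum_{i\in S}c_i\,\Pi_vx_ix_i^\top\Pi_v\preceq K\Big(\sum_{i\in S}c_i\Big)I, \tag{5}$$

and returns

$$T^+=\frac{\sum_{i\in S}c_i\,[h(z_i)x_i-h'(z_i)v]}{\sum_{i\in S}c_i\,h(z_i)},\qquad v^+=\frac{T^+}{\|T^+\|}. \tag{6}$$

If (6) is undefined, it returns $T^+=v^+=v$.

An outlier in the slab can enter $S$ only through a large residual in the single direction $\Pi_vu$. The constraint in (5) therefore limits the total weight of such outliers, however many there are. The term with $h'$ is explained by Stein's identity:

$$\mathbb E\,[h(x^\top v)x-h'(x^\top v)v]=\mathbb E[A\,h(x^\top v)]\,u\qquad\text{for every }v. \tag{7}$$

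So the expected contribution of the inliers points along $u$ even when $v$ does not.

The estimator takes a unit template $v_0$, a profile $h$ and a tolerance $\kappa$. It uses two constants $t_0$ and $\kappa_0$.

1. From $v_0$, take one step with level $K_0=2+\lambda_+^2$, threshold $t_0$ and profile $h_0(z)=\chi_0(t_0(z-t_0))$. Here $\chi_0$ is a fixed smooth $[0,1]$-valued function, supported in $[0,3]$ and equal to one on $[1,2]$.
2. For $j=0,1,\dots$, take a step with profile $h$ and level $1+\kappa_j$, where $\kappa_j=\max(2^{-j}\kappa_0,\kappa)$. Stop after the first step with $\kappa_j=\kappa$.

The last $T^+$ is the estimate $\widehat T$. Computing it requires $O(1+\log(1/\kappa))$ semidefinite programs.

### C. The Influence Function

We first settle the behavior of (4). Let $\Phi(T)=\mathbb E[xw(x,T)]/\mathbb E[w(x,T)]$, and abbreviate $w=w(x,u)$. The matrix $M$ of [1] is the Jacobian of $\Phi$. We evaluate it at the exact fixed point, which [1] identifies approximately with $\theta$.

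**Proposition 1** For every $\beta>0$, every $p\ge2$ and every model (1), $\Phi$ has the fixed point $\alpha_0u$, where $\alpha_0=\mathbb E[Zw]/\mathbb Ew>0$. At this point $M=\mu\Pi_u$, and for any unit $e\perp u$,

$$\mu=1-\frac{\mathbb E[m(Z)(x^\top e)^2w]}{\mathbb E[Zw]}\in(0,1).$$

The influence function of this fixed point at $x\ne0$ is

$$IF(x)=\frac{w(x,u)}{\mathbb Ew}\Big[(x^\top u-\alpha_0)u+\frac{\Pi_ux}{1-\mu}\Big]. \tag{8}$$

On the slab, (8) is bounded by a constant times $|x^\top u|/\|x\|$. This gives the conclusion of [1, Proposition 2] unconditionally. However, (8) has a nonzero component orthogonal to $u$ whenever $x^\top u\neq0$ and $\Pi_ux\ne0$. Such outliers bias the direction to first order in their fraction.

For the new estimator, define

$$\alpha=\frac{\mathbb E[Ah(Z)]}{\mathbb Eh(Z)},\qquad \psi(x)=\frac{h(x^\top u)(x-\alpha u)-h'(x^\top u)u}{\mathbb Eh(Z)} .$$

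The target $\alpha u$ equals $\bar s\theta$, where $\bar s$ is a weighted mean of the contrast. It is exactly $\theta$ when $s\equiv1$. By (7), $\mathbb E\psi=0$. Moreover, $\psi$ vanishes on the whole slab.

**Proposition 2** Fix $\lambda_\pm$, $\tau$, a profile $h$ with its threshold, and $\rho\in(0,1]$. There are positive constants $t_0,\kappa_0,C_*,C$, depending only on these, with the following property. Suppose that

$$C_*\,(L(r)+L(\eta))\le\kappa\le\kappa_0 . \tag{9}$$

Then, with probability at least $1-2e^{-\ell}$ over the inliers, $\|\widehat T-\alpha u\|\le C\kappa$ and

$$\Big\|\widehat T-\alpha u-\frac1n\sum_{\text{inliers}}\psi(x_i)\Big\|\le C\big(\kappa^2+\sqrt{\eta\kappa}\,\big). \tag{10}$$

These bounds hold simultaneously for all templates with $v_0^\top u\ge\rho$ and all finite sets of outliers with at most $\eta n$ members outside $\mathcal S_u$.

Thus $\psi$ is the influence function of $\widehat T$, in the sense of a finite-sample linear expansion. Take $\eta=0$, $\ell=p$ and the smallest $\kappa$ allowed by (9). Applying (10) with and without the outliers gives

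$$\big\|\widehat T(\text{all images})-\widehat T(\text{inliers only})\big\|\le C\,\frac pn\log^2\frac np .$$

The number of outliers does not appear. Outside the slab $\psi$ is unbounded, but the constraint in (5) keeps the error below $C(L(r)+L(\eta))$ for the smallest allowed $\kappa$.

## III. RESULTS

### A. Estimation without a Template

During reconstruction, the projection of the current structure is a natural template. The next result shows that the data can also supply one.

**Proposition 3** (a) If $r$ and $\eta$ are below a constant depending on $\lambda_\pm$ and $\tau$, there is a unit vector $v_0$, computed from the data, with $v_0^\top u\ge1/4$ with probability at least $1-2e^{-\ell}$. No bound on $N/n$ is needed.

(b) Suppose that $n\ge\omega N$ for a known $\omega>0$, and that $\omega\lambda_-^2\ge C_0(1+\lambda_+)$, where $C_0$ is an absolute constant. If $r$ and $\eta$ are below a constant depending on $\lambda_\pm,\tau,\omega$, a randomized polynomial-time algorithm finds such a $v_0$ with probability at least $1-4e^{-\ell}$.

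Proposition 2 is uniform over templates, so it applies to these data-dependent ones. The construction in (a) searches the sphere, and we do not claim that it is efficient.

### B. Minimax Risk

Let the $N$ images be drawn independently from $(1-\epsilon)F_u+\epsilon Q$. Define

$$R_N=\inf_{\hat u}\ \sup_{\|u\|=1,\ Q(\mathcal S_u)=1}\mathrm E\|\hat u-u\|^2,\qquad J_\tau=\mathbb E\big[m(Z)^2\mathbf 1\{|Z|>\tau\}\big].$$

**Proposition 4** Fix $\epsilon\in(0,1)$, $\tau>0$ and the distribution of $A$, all known. If $N\to\infty$ with $p\ge2$ and $p/N\to0$, then

$$R_N=(1+o(1))\,\frac{p-1}{(1-\epsilon)N J_\tau}. \tag{11}$$

With the template of Proposition 3(a) and a suitable $\kappa$, the maximal risk of $\widehat T/\|\widehat T\|$ is at most the right side of (11) with $1/J_\tau$ replaced by $V(h)=\mathbb Eh(Z)^2/(\mathbb E[Ah(Z)])^2$. The infimum of $V(h)$ over profiles is $1/J_\tau$.

An inlier carries Fisher information $\mathbb E\,m(Z)^2$ about each tangent coordinate of $u$. By (11), the outliers destroy exactly the part of it that comes from the slab. Any positive fraction of outliers destroys this part, and a larger fraction destroys no more.

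### C. Strong Signals and Few Images

The experiments of [1] have about $60$ inliers, $p=10^4$, and $\|\theta\|$ equal to $22$ or about $40$ noise units. This motivates a version in which the signal may grow and $r$ need not be small. Let $\chi_1$ be a fixed smooth $[0,1]$-valued function, supported in $[1/2,5]$ and equal to one on $[3/4,9/2]$.

**Proposition 5** There is an absolute constant $\delta>0$ with the following property. Suppose that $A\in[\lambda,4\lambda]$, $\tau\le\lambda/4$, $\eta=0$ and $\lambda\ge16(1+r)/\delta$. Iterate (5)–(6) with $h(z)=\chi_1(z/\lambda)$, $t=\lambda/2$ and $K=50\delta^2\lambda^2$, starting from $\|v_0-u\|\le\delta$. With probability at least $1-2e^{-\ell}$, for any number of outliers and all $j$,

$$\|v_j-u\|\le16\,r/\lambda+2^{-j}\delta .$$

The term $r/\lambda$ is the order of the directional error of the plain average of the inliers.

## IV. CONCLUSIONS

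When the outliers have a bounded component along the signal, a spectrally constrained weighted average reduces their joint influence to second order, whatever their number. With a tuned profile, it attains the exact minimax risk for the direction as $p/N\to0$.

Unlike the estimator of [1], ours needs the bound $\tau$. The constants in Propositions 2 and 3 are free of the dimension, but may be very large for a wide slab, a weak signal or a poor template. We have not run experiments. Efficient initialization for weak signals is not settled here.

## APPENDIX

We write $\mathbb E_n$ for the average over the $n$ inliers, and $\varphi$ and $\bar\Phi$ for the standard normal density and tail. We use two standard facts.

- **(G)** A $j\times p$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt p+y$ with probability at least $1-e^{-y^2/2}$ [19].
- **(VC)** On a class of sets of VC dimension $D$, empirical and true probabilities differ uniformly by at most $C\sqrt{(D+\ell)/n}$ with probability at least $1-e^{-\ell}$. This is [20, Theorem 8.3.23] combined with the bounded differences inequality.

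### A. Proof of Proposition 1

By symmetry, $\Phi(u)=\alpha_0u$. The weight $w$ is even in $Z$, and $\Lambda(z)>\Lambda(-z)$ for $z>0$, so $\alpha_0>0$. The map $\Phi$ is smooth near $\alpha_0u$. Indeed, rotating the variable of integration so that $v$ becomes $u$ moves the dependence on $v$ from the weight to the smooth density.

Scale invariance gives $Mu=0$. Since $M$ commutes with all orthogonal maps fixing $u$, we have $M=\mu\Pi_u$ for some $\mu$. Put $Y=x^\top e$ and $u_\vartheta=u\cos\vartheta+e\sin\vartheta$. The derivative of $w(x,u_\vartheta)$ at $\vartheta=0$ is, almost everywhere,

$$\dot w=\operatorname{sign}(Z)\,(1+2\beta Z^2)\,Y\,e^{-\beta\|\Pi_ux\|^2}/\|x\| .$$

Since $\mathbb E[Yw]=0$, differentiating $e^\top\Phi(\alpha_0u_\vartheta)$ gives $\mu=\mathbb E[Y\dot w]/\mathbb E[Zw]$. The function $Y\dot w$ is odd in $Z$ and almost everywhere positive for $Z>0$. Hence $\mu>0$.

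By rotation invariance,

$$\int(x^\top e)\,w(x,u_\vartheta)f_{u_\vartheta}(x)\,dx=\sin\vartheta\ \mathbb E[Zw].$$

Differentiating at zero gives $\mathbb E[Y\dot w]+\mathbb E[m(Z)Y^2w]=\mathbb E[Zw]$. This is the stated formula for $\mu$, and it shows that $\mu<1$.

Under contamination of mass $\epsilon$ at $x$, the fixed point equation is

$$(1-\epsilon)\,\mathbb E[w(\cdot,T)]\,(\Phi(T)-T)+\epsilon\,w(x,T)(x-T)=0 .$$

At $\epsilon=0$ and $T=\alpha_0u$, the first term has the invertible derivative $-(\mathbb Ew)(I-M)$. The function $w(x,T)(x-T)$ is locally Lipschitz in $T$. By the contraction principle there is a unique nearby root for small $\epsilon$, and it equals

$$\alpha_0u+\epsilon\,(I-M)^{-1}w(x,u)(x-\alpha_0u)/\mathbb Ew+o(\epsilon).$$

This proves (8). ∎

### B. Proof of Proposition 2

**Lemma 1** Let $r\le1$. With probability at least $1-2e^{-\ell}$, the following hold for all $v\in\mathbb R^p$ and all unit $e$. The constant $C$ depends only on $\lambda_+$.

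(i) $|(\mathbb E_n-\mathbb E)\mathbf 1_H|\le Cr$ for every intersection $H$ of at most three open or closed half-spaces.

(ii) If weights $d_i\in[0,1]$ on the inliers have mean $d$, then $\frac1n\sum d_i(x_i^\top e)^2\le C(L(d)+r^2)$.

(iii) For $j\in\{0,1,2\}$, we have $|(\mathbb E_n-\mathbb E)f(x^\top v)(x^\top e)^j|\le CL(r)$. Here $f$ is any function $\mathbf 1\{|z|\ge t\}$, or any smooth compactly supported function with $\int|f'|\le1$.

*Proof.* Part (i) is (VC), since the class has dimension $O(p)$.

For (ii), apply (G) to each set of $j$ inliers with $y^2=2(j\log(en/j)+j+\ell)$, and take a union bound over the sets and over $j$. With probability at least $1-e^{-\ell}$, the sum of $(x_i^\top e)^2$ over any $j$ inliers is at most $C(j\log(en/j)+p+\ell)$. If $dn\ge1$, the weighted sum is at most the sum of the $\lceil dn\rceil\le2dn$ largest terms. If $dn<1$, it is at most $dn$ times the largest term. Both cases give (ii).

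For (iii), it suffices to replace $f(x^\top v)$ by the indicator of a half-space $H$, because $f(z)=\int f'(y)\mathbf 1\{z>y\}dy$ in the smooth case. Choose $b=C\sqrt{\log(e/r)}\ge1$ such that

$$\mathbb E[(x^\top e)^2\mathbf 1\{|x^\top e|>b\}]\le r\qquad\text{for all unit }e.$$

Clip $x^\top e$ to $[-b,b]$. Integrating (i) over level sets bounds the deviation of the clipped function by $Cb^2r\le CL(r)$. The clipping error is at most $(x^\top e)^2\mathbf 1\{|x^\top e|>b\}$, whose expectation is at most $r$. By (i), at most $Crn$ inliers have $|x^\top e|>b$. So by (ii), the empirical mean of the clipping error is at most $CL(r)$. ∎

The rest of the proof is deterministic on this event. Consider one step. Write $U_v(x)=h(x^\top v)x-h'(x^\top v)v$ and $B=\sup_z|zh(z)-h'(z)|$. Let $\mathcal N$ and $\mathcal D$ be the numerator and denominator of $T^+$, each divided by $n$. Let $\mathcal I$ and $\mathcal O$ be the inliers and the outliers in $S$, and put

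$$k=\frac{|\mathcal I|}n,\qquad d=\frac1n\sum_{\mathcal I}(1-c_i),\qquad o=\frac1n\sum_{\mathcal O}c_i,$$

$$\xi=\sup_e\frac1n\sum_{\mathcal O}c_i(x_i^\top e)^2,\qquad \xi'=\sup_e\frac1n\sum_{\mathcal I}(1-c_i)(x_i^\top e)^2 ,$$

where the suprema are over unit $e\perp v$.

**Lemma 2** Suppose that the indicator of $\mathcal I$ is feasible in (5) and that $t\,v^\top u>\tau$. Let $\gamma=\|\Pi_vu\|/(t\,v^\top u-\tau)$, and suppose that $K\gamma^2\le1/2$. Then

$$d\le o\le\eta+\gamma^2\xi,\qquad \xi\le K(k+o),\qquad \xi'\le Kk,\qquad o\le2\eta+2K\gamma^2k, \tag{12}$$

$$\|\mathcal N-\mathbb E_nU_v\|\le\sqrt{o\xi}+\sqrt{o\xi'}+2Bo,\qquad|\mathcal D-\mathbb E_nh(x^\top v)|\le o. \tag{13}$$

*Proof.* Optimality gives $k-d+o\ge k$, so $d\le o$. A member of $\mathcal O$ that lies in the slab satisfies

$$|x^\top\Pi_vu|=|x^\top u-(v^\top u)\,x^\top v|\ge t\,v^\top u-\tau .$$

Squaring and summing with the weights $c_i$ gives $o\le\eta+\gamma^2\xi$. The bounds on $\xi$ and $\xi'$ follow from the feasibility of $c$ and of the indicator of $\mathcal I$. Substituting the bound on $\xi$ gives the last inequality of (12).

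The function $U_v$ vanishes at images outside $S$. Hence

$$n(\mathcal N-\mathbb E_nU_v)=\sum_{\mathcal O}c_iU_v(x_i)-\sum_{\mathcal I}(1-c_i)U_v(x_i).$$

Write $U_v(x_i)=h(z_i)\Pi_vx_i+(z_ih(z_i)-h'(z_i))v$. Cauchy–Schwarz on the first part and the bound $B$ on the second give the first inequality of (13). The second follows from $0\le h\le1$ and $d\le o$. ∎

*A step of the second stage.* To lighten notation, write $\kappa$ for the current $\kappa_j$, which also satisfies (9). Suppose that $\|v-u\|\le\kappa$. In this part, the constants $C$ do not depend on $\kappa_0$ or $C_*$, provided that $\kappa_0$ is small and $C_*$ is large.

Let $q=\Pr(|x^\top v|\ge t)$. Then $q\ge\bar\Phi(t)$, so $k\ge\bar\Phi(t)/2$ by Lemma 1. For unit $e\perp v$, the variable $g^\top e$ is independent of $(A,x^\top v)$. Thus

$$\mathbb E[\mathbf 1\{|x^\top v|\ge t\}(x^\top e)^2]=q+(u^\top e)^2\,\mathbb E[A^2\mathbf 1\{|x^\top v|\ge t\}]. \tag{14}$$

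Since $|u^\top e|\le\kappa$, Lemma 1(iii) and (9) give

$$\Big|\frac1n\sum_{\mathcal I}(x_i^\top e)^2-k\Big|\le CL(r)+\lambda_+^2\kappa^2\le\kappa k. \tag{15}$$

So the indicator of $\mathcal I$ is feasible at level $1+\kappa$. Also $\gamma\le C\kappa$, because $t>\tau$. Lemma 2 applies and gives $d\le o\le2\eta+C\kappa^2$. Lemma 1(ii) then gives

$$\xi'\le C(L(\eta)+L(\kappa^2)+r^2)\le C\kappa .$$

The retained inliers use almost all of the spectral budget in every direction. Precisely, the constraint in (5) and the lower bound in (15) give

$$\xi\le(1+\kappa)(k+o)-\big[(1-\kappa)k-\xi'\big]\le C\kappa .$$

Returning to (12), we obtain the sharper bound $o\le\eta+C\kappa^3$. Put $\Delta=\kappa^2+\sqrt{\eta\kappa}$. Since $\eta\le\kappa$, both errors in (13) are at most $C\Delta$.

Next we replace $v$ by $u$. At a point $y$ of the segment from $u$ to $v$, the Jacobian of $U_y(x)$ with respect to $y$ is

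$$h'(x^\top y)\,xx^\top-h''(x^\top y)\,yx^\top-h'(x^\top y)\,I .$$

By Lemma 1(iii), its empirical and true means differ by at most $CL(r)$ in operator norm. Therefore $\|(\mathbb E_n-\mathbb E)(U_v-U_u)\|\le CL(r)\kappa\le C\kappa^2$. Given $A$, the variable $x^\top v$ is $N(Av^\top u,1)$, and $1-v^\top u\le\kappa^2/2$. By (7), $\|\mathbb E(U_v-U_u)\|\le C\kappa^2$. The same two arguments apply to $h(x^\top v)$. We conclude that

$$\mathcal N=\mathbb E_nU_u+O(\Delta),\qquad \mathcal D=\mathbb E_nh(Z)+O(\Delta).$$

The number $H=\mathbb Eh(Z)$ is bounded below in terms of $h$ and $\lambda_\pm$. Lemma 1(iii) gives $\|\mathbb E_n\psi\|+|\mathbb E_nh(Z)-H|\le CL(r)$. Hence

$$T^+-\alpha u=\frac{H\,\mathbb E_n\psi+O(\Delta)}{H+O(L(r)+\Delta)}=\mathbb E_n\psi+O(\Delta). \tag{16}$$

Since $\alpha\ge\lambda_-$, (9) now yields

$$\|v^+-u\|\le C(L(r)+\Delta)\le C(C_*^{-1}+\kappa_0+C_*^{-1/2})\,\kappa\le\kappa/2$$

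for small $\kappa_0$ and all large $C_*$. Fix such a $\kappa_0$. Because $\kappa_{j+1}\ge\kappa_j/2$, the hypothesis $\|v-u\|\le\kappa_j$ passes from each step to the next. At the last step, (16) gives both claims of the proposition. It remains to show that the first stage ends within $\kappa_0$ of $u$.

*The first stage.* Now $v=v_0$ and the profile is $h_0$. In this part, the constants $C$ do not depend on $t_0$. Take $t_0\ge\max(2\tau/\rho,\,2\lambda_+,\,2)$. Then $\gamma\le2/(\rho t_0)$ and $B\le Ct_0$. Enlarge $t_0$ so that $K_0\gamma^2\le1/2$.

Let $q=\Pr(|x^\top v|\ge t_0)\ge\bar\Phi(t_0)$. The expectation in (14) is at most $(1+\lambda_+^2)q$. If $C_*$ is large in terms of $t_0$, then (9) and Lemma 1 show that the indicator of $\mathcal I$ is feasible at level $K_0$, and that

$$k\le2q,\qquad \eta\le q/t_0^2,\qquad \|(\mathbb E_n-\mathbb E)U_v\|\le q/t_0 .$$

Lemma 2 gives $o\le Cq/t_0^2$ and $\xi,\xi'\le Cq$. By (13) and (7),

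$$\big\|\mathcal N-\mathbb E[Ah_0(x^\top v)]\,u\big\|\le Cq/t_0 .$$

To bound the main term below, condition on $A$ and put $y=t_0-Av^\top u\in[t_0/2,t_0]$. The conditional probability that $h_0(x^\top v)=1$ is at least $\varphi(y+2/t_0)/t_0\ge e^{-3}\varphi(y)/t_0$. The conditional probability that $|x^\top v|\ge t_0$ is at most $2\varphi(y)/y\le4\varphi(y)/t_0$. Hence

$$\mathbb E[Ah_0(x^\top v)]\ge\lambda_-q/81 .$$

For large $t_0$ it follows that $\mathcal N\ne0$. Then $\mathcal D>0$, because $h_0'$ vanishes wherever $h_0$ does. Thus $\|v^+-u\|\le C/t_0$. Choose $t_0$ so that this is at most $\kappa_0$, and then choose $C_*$. ∎

It is enough to solve (5) to additive accuracy $1/N$ in the objective and the matrix constraint. This adds $O(n^{-2})=O(r^4)$ to the bounds in (12), which all the estimates above absorb.

### C. Proof of Proposition 3

For unit vectors $v,v'$, define the vote

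$$\nu(x;v,v')=\mathbf 1\{|x^\top v|>\tau+1,\ |x^\top v'|>\tau+1\}\ \operatorname{sign}(x^\top v-x^\top v').$$

It is antisymmetric in $(v,v')$. For $v'\ne u$, the reflection exchanging $u$ and $v'$ preserves $\varphi_p$ and reverses the vote. By (2),

$$\mathbb E\,\nu(x;u,v')=\int_{\{\nu=1\}}\varphi_p(x)\,[\Lambda(x^\top u)-\Lambda(x^\top v')]\,dx>0,$$

since the region of integration is open and nonempty.

For a fixed amplitude, $\mathbb E\nu(x;v,v')$ depends only on the inner products of $u,v,v'$, so it can be computed in $\mathbb R^3$. It is continuous in the amplitude and in $(v,v')$ on the compact set where $\|v-v'\|\ge1$. Hence there is $c_1\in(0,1/5]$, depending only on $\lambda_\pm$ and $\tau$, such that on the event of Lemma 1,

$$\mathbb E_n\nu(x;v,v')\ge c_1-Cr\qquad\text{whenever }\|v-u\|\le c_1,\ \|v-v'\|\ge1. \tag{17}$$

Here we used that each set $\{\nu=\pm1\}$ is a disjoint union of four intersections of three half-spaces.

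(a) Call $v$ a winner if $\sum_{i\le N}\nu(x_i;v,v')>0$ for every unit $v'$ with $\|v-v'\|\ge1$. Outliers in the slab cast no vote when $v=u$. So $u$ is a winner once $Cr+\eta<c_1$. By antisymmetry, every winner $v$ has $\|v-u\|<1$, and hence $v^\top u>1/2$. The set of winners is semialgebraic in the data, so one of them can be selected measurably.

(b) We use list decoding [9, Theorem 1.1], in the form to which it is reduced there after Lemma 1.2. Suppose that $\omega'<1/2$ and that $\lceil\omega'N\rceil$ of the points, with $\omega'N\ge p$, have second moment matrix at most $\sigma^2I$ about a point $a$. Then a randomized polynomial-time algorithm returns $O(1/\omega')$ vectors, one of which is within $O(\sigma/\sqrt{\omega'})$ of $a$ with probability at least $1/2$. Merging the lists from $O(\ell)$ runs reduces the failure probability to $e^{-\ell}$.

Some interval $[\lambda,\lambda+1]$ with $\lambda\ge\lambda_-$ contains at least $n/(1+\lambda_+)$ of the amplitudes. Put $\omega'=\omega/(3+3\lambda_+)$, and choose $\lceil\omega'N\rceil$ of these inliers using the amplitudes only. For small $r$, (G) shows that their second moment matrix about $\lambda u$ is at most $10I$, with probability at least $1-e^{-\ell}$. For large $C_0$, some listed vector is therefore within $\lambda_-/2$ of $\lambda u$. Its correlation with $u$ is at least $1/2$.

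Run the estimator from each nonzero listed vector, normalized, with a fixed profile and a small constant $\kappa$. By Proposition 2, the resulting list $\mathcal L$ of directions contains some $u'$ with $\|u'-u\|\le C\kappa\le c_1$.

To select from $\mathcal L$, put $K_1=2K_0/(c_1\omega)$. Maximize $\sum_{i\le N}b_i$ subject to $0\le b_i\le1$ and $\sum b_ix_ix_i^\top\preceq K_1nI$. Lemma 1 gives $\mathbb E_nxx^\top\preceq K_0I$ for small $r$. So the weights equal to $1$ on the inliers and to $(1-K_0/K_1)b_i$ on the outliers are feasible. Optimality then gives

$$\sum_{\text{inliers}}(1-b_i)\le K_0N/K_1\le c_1n/2 .$$

An outlier in the slab with $|x^\top u'|>\tau+1$ has $|x^\top(u'-u)|>1$. Such outliers have total weight at most $K_1n\|u'-u\|^2$. By (17), whenever $\|u'-v'\|\ge1$,

$$\frac1n\sum_{i\le N}b_i\,\nu(x_i;u',v')\ge\frac{c_1}2-Cr-\eta-CK_1\kappa^2 .$$

This is positive if we first choose $\kappa$ small and then require $r$ and $\eta$ to be small. Define winners within $\mathcal L$ by these weighted votes. Then $u'$ is a winner, and every winner $v$ has $\|v-u'\|<1$. Thus $\|v-u\|\le6/5$, which gives $v^\top u\ge1/4$. ∎

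### D. Proof of Proposition 4

*Upper bound.* Except with probability $o(1/N)$, the number of inliers satisfies $|n-(1-\epsilon)N|\le N^{2/3}$. Condition on such an $n$. Take

$$\ell=2\log N,\qquad r_N^2=\frac{2(p+\ell)}{(1-\epsilon)N},\qquad \kappa=C_*L(r_N).$$

Then $\kappa^2=o(\sqrt{p/N})$. Indeed, the ratio is $O(r_N\log^2(1/r_N))$ if $p\ge\log N$, and $O(N^{-1/2}\log^3N)$ otherwise.

By Propositions 2 and 3(a), except with probability $O(N^{-2})$,

$$\widehat T/\|\widehat T\|-u=\alpha^{-1}\Pi_u\mathbb E_n\psi+O(\kappa^2).$$

We have $\Pi_u\psi=h(Z)\Pi_ug/\mathbb Eh(Z)$, and $\Pi_ug$ is independent of $Z$. So the first term has mean square $(p-1)V(h)/n$. The loss is at most $4$ on the exceptional events, and the stated risk bound follows.

Since $\mathbb E[Ah(Z)]=\mathbb E[m(Z)h(Z)]$, Cauchy–Schwarz gives $V(h)\ge1/J_\tau$. Profiles approximating $m(z)\mathbf 1\{|z|>\tau\}/\lambda_+$ in mean square approach this value.

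*Lower bound.* We construct outliers that hide the dependence of the density on $u$ inside the slab. Let $b=(Np)^{-1/4}$, and let

$$u=\big(\sqrt{1-\|a\|^2},\,a\big),\qquad a\in[-b,b]^{p-1}.$$

Write $u_0$ for the value at $a=0$. Uniformly in $a$, we have $\|u-u_0\|^2\le2pb^2\to0$. The vector $\dot u_j=\partial u/\partial a_j$ is orthogonal to $u$ and has norm $1+o(1)$.

Fix $\zeta\in(0,\tau)$ with $(1-\epsilon)e^{2\zeta\lambda_+}\le1-\epsilon/2$. Let $\chi$ be smooth and $[0,1]$-valued, supported in $[-\zeta,\zeta]$ and equal to one on $[-\zeta/2,\zeta/2]$. With $y=x^\top(u-u_0)$, define

$$\tilde f_u=f_u+\chi(y)\,\mathbf 1\{|x^\top u_0|\le\tau-\zeta\}\,\big(e^{\zeta\lambda_+}f_{u_0}-f_u\big).$$

By (2), $|\log(f_u/f_{u_0})|\le\lambda_+|y|$. So the added term lies between $0$ and $(e^{2\zeta\lambda_+}-1)f_u$, and it is supported in $\mathcal S_u$. Let $P_u$ have density $(1-\epsilon)\tilde f_u$, and place its remaining mass, which is at least $\epsilon/2$, at the origin. Then $P_u=(1-\epsilon)F_u+\epsilon Q_u$ with $Q_u(\mathcal S_u)=1$.

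Put $G_j=(\partial\tilde f_u/\partial a_j)/f_u$. Everywhere, $|G_j|\le C|x^\top\dot u_j|$, with $C$ depending on $\zeta$ and $\lambda_+$. On $\{|y|<\zeta/2\}$,

$$G_j=m(Z)\,(x^\top\dot u_j)\,\mathbf 1\{|x^\top u_0|>\tau-\zeta\}.$$

Thus $G_j$ agrees with $G_j^*=m(Z)(x^\top\dot u_j)\mathbf 1\{|Z|>\tau-\zeta\}$ outside the event

$$\{|y|\ge\zeta/2\}\cup\{\,||Z|-(\tau-\zeta)|\le|y|\,\}.$$

This event has probability $o(1)$, since $\mathbb Ey^2\to0$ and $Z$ has a bounded density. By Cauchy–Schwarz, $\mathbb E(G_j-G_j^*)^2\to0$, uniformly in $a$ and $j$.

The variable $x^\top\dot u_j$ is centered, Gaussian and independent of $Z$. Hence $\mathbb EG_j\to0$ and $\mathbb EG_j^2\to J_{\tau-\zeta}$. Since $\tilde f_u\ge f_u$, the Fisher information of $P_u$ for $a_j$ satisfies

$$I_j\le(1-\epsilon)\,\mathbb EG_j^2+\frac2\epsilon(\mathbb EG_j)^2=(1-\epsilon)J_{\tau-\zeta}+o(1),$$

where the second term accounts for the atom at the origin.

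Give the coordinates $a_j$ independent priors with density $b^{-1}\cos^2(\pi a_j/2b)$. This prior has Fisher information $\pi^2/b^2=o(N)$. The van Trees inequality [21], applied conditionally on the other coordinates, bounds the Bayes risk for $a_j$ below by $(N\sup I_j+\pi^2/b^2)^{-1}$. Summing over $j$ gives

$$R_N\ge(1-o(1))\,\frac{p-1}{(1-\epsilon)NJ_{\tau-\zeta}} .$$

Letting $\zeta\to0$ completes the proof. ∎

### E. Proof of Proposition 5

Here the constants $C$ are absolute and do not depend on $\delta$. By (G), with probability at least $1-e^{-\ell}$,

$$\mathbb E_n(g^\top e)^2\le4(1+r)^2\le\delta^2\lambda^2\qquad\text{for all unit }e. \tag{18}$$

Given the values $Z_i$, the vector $\mathbb E_n[h(Z)\Pi_ug]$ is centered and Gaussian with covariance at most $I/n$. So its norm is at most $2r$ with probability at least $1-e^{-\ell}$. We work on these two events.

Let $\phi=\|v-u\|\le\delta$. For small $\delta$ we have $Av^\top u\in[7\lambda/8,4\lambda]$. By (18), at most $64\delta^2n$ inliers have $|g^\top v|>\lambda/8$. Hence $k\ge\mathbb E_nh(x^\top v)\ge1/2$. For unit $e\perp v$, (18) gives $\mathbb E_n(x^\top e)^2\le25\delta^2\lambda^2\le Kk$. So the indicator of $\mathcal I$ is feasible.

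We also have $\gamma\le6\phi/\lambda$ and $B\le C\lambda$. Lemma 2 gives $o\le C\delta^2\phi^2$ and $\xi,\xi'\le2K$. Therefore

$$\|\mathcal N-\mathbb E_nU_v\|\le C\delta^2\lambda\phi .$$

Next, $|h'|\le C/\lambda$. Since $|u^\top(v-u)|=\phi^2/2$, (18) gives $\mathbb E_n(x^\top(v-u))^2\le(3\delta\lambda\phi)^2$. Cauchy–Schwarz and $\delta\lambda\ge1$ then yield

$$\big\|\Pi_u\mathbb E_nU_v-\mathbb E_n[h(Z)\Pi_ug]\big\|\le\frac C\lambda(3\delta\lambda\phi)(\delta\lambda)+\frac{C\phi}\lambda\le C\delta^2\lambda\phi .$$

Thus $\|\Pi_u\mathcal N\|\le2r+C\delta^2\lambda\phi$. For small $\delta$ we also have $\mathcal D\ge1/2-o>0$ and

$$u^\top\mathcal N\ge\lambda/2-\delta\lambda-C/\lambda-C\delta^2\lambda\phi\ge\lambda/4 .$$

Consequently, for small $\delta$,

$$\|v^+-u\|\le\frac{\|\Pi_u\mathcal N\|}{u^\top\mathcal N}\le\frac{8r}\lambda+\frac\phi2\le\delta .$$

The claim follows by induction. ∎

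## REFERENCES

[1] C. Huang and H. D. Tagare, "Robust estimation for class averaging in cryo-EM single particle reconstruction," in *Proc. IEEE EMBC*, 2014.

[2] C. Huang and H. D. Tagare, "Robust w-estimators for cryo-EM class means," *IEEE Trans. Image Processing*, vol. 25, 2016.

[3] S. H. W. Scheres and J.-M. Carazo, "Introducing robustness to maximum-likelihood refinement of electron-microscopy data," *Acta Cryst. D*, vol. 65, pp. 672–678, 2009.

[4] T.-L. Chen *et al.*, "γ-SUP: A clustering algorithm for cryo-electron microscopy images of asymmetric particles," arXiv:1205.2034.

[5] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[6] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[7] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, "Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression," arXiv:2312.01547.

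[8] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[9] Y. Cherapanamjeri, S. Mohanty, and M. Yau, "List decodable mean estimation in nearly linear time," in *Proc. FOCS*, 2020; arXiv:2005.09796.

[10] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[11] I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," arXiv:2502.14772.

[12] B. Efron, "Size, power and false discovery rates," *Ann. Statist.*, vol. 35, 2007.

[13] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

[14] Y. Cheng, I. Diakonikolas, and R. Ge, "High-dimensional robust mean estimation in nearly-linear time," in *Proc. SODA*, 2019.

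[15] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks*, vol. 10, 1999.

[16] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, vol. 7, 2006.

[17] A. Balanov, A. Zabatani, and T. Bendory, "Structure from noise: Confirmation bias in particle picking in structural biology," arXiv:2507.03951.

[18] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

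[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
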